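\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Err}{\operatorname{Err}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Continuum limits of randomly diluted gap-junction networks on periodic lattices: degree thresholds and error estimates}
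\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ FitzHugh--Nagumo neurons on a periodic lattice in dimension $m$, coupled by independent random one-directional gap junctions of shrinking range. The connection law is translation invariant, non-degenerate and nearly symmetric, and it is scaled so that the mean diffusion matrix and the mean velocity converge. For $m\ge2$ we prove that the network solutions converge almost surely, uniformly in space and on bounded time intervals, to the solution of a reaction-convection-diffusion system, as soon as the mean number $K$ of inputs per neuron is at least $C_0\log N$. If the connection probabilities stay away from one, the order $\log N$ cannot be lowered. For such probabilities and smooth data with non-constant potential, in the scaling $K\simeq N^{2/(m+2)}$ of Canuto and Cattani, the error with respect to the system with the network's mean coefficients has exact order $N^{-2/(m+2)}\sqrt{\log N}$. On a ring, convergence is proved under an additional condition, which examples show to be necessary up to a logarithm.
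\end{abstract}

\section{Introduction}
A large population of electrically coupled neurons is much cheaper to simulate as a continuum than cell by cell. Whether this replacement is legitimate depends on the wiring. Gap junctions are irregularly distributed, and some of them are rectifying, so that a cell may influence another one without being influenced in return. We ask how many connections a neuron needs, in an idealized network with both features, for a continuum description to be valid.

Canuto and Cattani~\cite{CC} placed $N$ FitzHugh--Nagumo neurons on a periodic lattice in dimension $m\le3$. They linked each neuron to about $N^{2/(m+2)}$ neighbours, filling a ball and a thin half-shell around it. Their main result~\cite[Theorem 5.1]{CC} identifies the limit as a reaction-convection-diffusion system. It is obtained by a Taylor expansion of the coupling term on a given smooth function, and the distance between the solutions of the two models is not estimated. They also explored numerically what happens when the inputs of each neuron are switched off at random.

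Such a dilution destroys the Taylor argument. If a neuron keeps $K$ random inputs within distance $\eps$, the coupling term applied to a smooth function fluctuates by about $(\eps\sqrt K)^{-1}$. This quantity is of order one in the scaling of~\cite{CC}, and it diverges for sparser networks.

The closest results known to us for directed graphs rely on pointwise consistency. Hashimoto, Sun and Jaakkola~\cite{HSJ} obtain a diffusion limit for the random walk, also with independently drawn directed edges, when $K\gg N^{2/(m+2)}(\log N)^{m/(m+2)}$, and they report good numerical behaviour at logarithmic degree. Yuan, Calder and Osting~\cite{YCO} combine consistency with the maximum principle to derive a continuum limit for PageRank. Both papers allow random positions, which we do not consider. For symmetric connections variational methods are available: see Armstrong and Venkatraman~\cite{AV} for optimal estimates on point clouds down to the percolation threshold, and Oyarz\'un and Veneroni~\cite{OV} for a cardiac lattice network with FitzHugh--Nagumo kinetics. Without reversibility, renormalization gives diffusive limits for small isotropic perturbations of the simple random walk or of Brownian motion in dimension at least three~\cite{BK,SZ}.

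Our results concern the class of networks in Definition~\ref{def:adm}: connections are independent, their law is translation invariant, non-degenerate and symmetric up to $O(\eps)$, and the coupling is scaled diffusively. This class contains the networks of~\cite{CC} and their independent dilutions. For $m\ge2$, $K\ge C_0\log N$ and smooth data, we compare the network with the continuous model having its mean coefficients. With probability at least $1-N^{-10}$, the maximal error on a bounded time interval is at most a constant times
\[
\eps^2+\eps\sqrt{\frac{\log N}{K}}+\frac{\sqrt{\log N}}{K}
\]
(Theorem~\ref{th:rate}). Thus logarithmically many inputs suffice, also in the plane. If the connection probabilities stay away from one, the order $\log N$ is optimal, and so is the above rate in the scaling of~\cite{CC} (Theorem~\ref{th:sharp}). For $m=1$ we prove convergence when, in addition, $KN\eps^2/\log N\to\infty$, and we show that it can fail when $KN\eps^2$ is bounded.

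Sections~\ref{sec:model} and~\ref{sec:net} set up the model. In Section~\ref{sec:harm} we move the neurons to new positions, in which they all feel the same drift, and we show that if this displacement has small increments then the Green function is well behaved. In Section~\ref{sec:rand} the bounds on the Green function give back, by concentration, a better bound on the displacement, and a continuity argument in the connection law closes the loop. Section~\ref{sec:limit} contains the theorems. Harmonic coordinates are classical in random media~\cite{Koz}. The idea that they restore second-order estimates under a Cordes-type condition is due to Owhadi and Zhang~\cite{OZ}. Estimating a corrector through its sensitivity to a single edge follows Gloria and Otto~\cite{GO}.

\section{The FitzHugh--Nagumo model and its stability}\label{sec:model}
Fix $a,b,c>0$ and set $f(v,r)=-v(a-v)(1-v)-r$ and $g(v,r)=bv-cr$. All our models have the form
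\begin{equation}\label{eq:FHN}
\partial_tv=f(v,r)+\cA v,\qquad \partial_tr=g(v,r).
\end{equation}
In a network, $\cA v(x)$ is a combination of the differences $v(x')-v(x)$ with non-negative coefficients. In the continuous model, posed on $\T=\R^m/\Z^m$,
\begin{equation}\label{eq:PDE}
\cA v=D:\nabla^2v+w\cdot\nabla v
\end{equation}
with a constant symmetric matrix $D\ge0$ and a constant vector $w$.

\begin{proposition}\label{pr:stab}
Let $(v,r)$ be a classical solution of~\eqref{eq:FHN}. Let $(\tilde v,\tilde r)$ satisfy the same equations up to residuals bounded by $\sigma$, and let the initial values differ by at most $\sigma$. Then $\|v-\tilde v\|_\infty+\|r-\tilde r\|_\infty\le C\exp(Ct)\,\sigma$ at time $t$, where $C$ depends only on $a,b,c$.
\end{proposition}
\begin{proof}
Let $M(t)$ be the larger of the two norms. At a point where $|v-\tilde v|$ is maximal, $(v-\tilde v)\cA(v-\tilde v)\le0$. Moreover, $\partial_vf$ is bounded from above and the other derivatives of $f$ and $g$ are constant. Hence the upper right derivative of $M$ is at most $CM+\sigma$, and Gronwall's lemma applies.
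\end{proof}

Comparison with the zero solution gives uniform bounds and global existence. The semigroup generated by~\eqref{eq:PDE} is a contraction on every $C^k(\T)$, and $\|f(v,r)\|_{C^k}\le C_k(1+\|v\|_\infty^2)\|v\|_{C^k}+\|r\|_{C^k}$. By Duhamel's formula and Gronwall's lemma, smooth data therefore produce a smooth solution, whose derivatives are bounded on $[0,T]\times\T$ uniformly for bounded $D$ and $w$. For continuous data, the solution is the uniform limit of smooth solutions provided by Proposition~\ref{pr:stab}.

\section{Random diffusive coupling within the network}\label{sec:net}
Let $h=1/n$ and let the $N=n^m$ neurons occupy the lattice $\T_n=h\Z^m/\Z^m$. Given $Q\ge1$ with $\eps:=hQ\le1/8$, the possible offsets form the set $\cS=\{y\in h\Z^m:0<|y|\le2\eps\}$. A \emph{link} is a pair $\ell=(x,y)\in\T_n\times\cS$, and its weight $\omega_{x,y}\in[0,1]$ measures the influence of neuron $x+y$ on neuron $x$. There are at most $N^2$ links. The network obeys~\eqref{eq:FHN} with
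\begin{equation}\label{eq:net}
\cA_Nv(x)=d\sum_{y\in\cS}\omega_{x,y}\nabla_yv(x),\qquad \nabla_yv(x):=v(x+y)-v(x).
\end{equation}
The weights are independent, and $\omega_{x,y}$ has a law $\mu_y$ depending only on $y$, with mean $p_y$. We set
\[
K=\sum_yp_y,\qquad D_N=\frac d2\sum_yp_y\,y\otimes y,\qquad w_N=d\sum_yp_y\,y .
\]
In a \emph{Bernoulli network} the weights are $0$ or $1$, so that $K$ is the mean number of inputs of a neuron. Let $\operatorname{dist}(\mu,\mu')$ be the minimum of $\E|X-X'|$ over all couplings of $\mu$ and $\mu'$. For Bernoulli laws it is the distance between the means.

\begin{definition}\label{def:adm}
The network is \emph{admissible}, with constant $A\ge1$, if
\[
p_y\ge\frac{K}{AQ^m}\ \text{ for }|y|\le\eps,\qquad
\sum_y\operatorname{dist}(\mu_y,\mu_{-y})\le A\eps K,\qquad
\frac1A\le dK\eps^2\le A .
\]
In a sequence of admissible networks, $n\to\infty$ while $m$ and $A$ are fixed.
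\end{definition}

\begin{remark}\label{rem:ex}
Two families of Bernoulli networks are worth keeping in mind.\footnote{We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le CY$, and $X\simeq Y$ if $X\lesssim Y\lesssim X$. From Proposition~\ref{pr:symbol} to the end of Section~\ref{sec:rand}, constants depend only on $m$ and $A$ unless otherwise stated.}
\begin{itemize}
\item[i)] Let $p_y=p$ on the ball $|y|\le\eps$ and on the half-shell $\eps<|y|\le\eps'$, $y\cdot\nu\ge0$, where $\eps'\le2\eps$ and $|\nu|=1$. Let $p_y=0$ elsewhere. For $p=1$ this is the network of~\cite{CC}. It is admissible whenever $dK\eps^2\simeq1$ and $w_N$ is bounded. Indeed, if the full shell has $N'$ points, its cubic symmetry gives
\[
w_N\cdot\nu=\frac{dp}2\sum_{\rm shell}|y\cdot\nu|\ge\frac{dp}{4\eps}\sum_{\rm shell}\frac{|y|^2}m\ge\frac{dp\,\eps N'}{4m},
\]
whence $pN'\lesssim\eps K$. Keeping $d$ and $p$ fixed yields the scaling of~\cite{CC},
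\begin{equation}\label{eq:CC}
\eps\simeq N^{-1/(m+2)},\qquad K\simeq N^{2/(m+2)} .
\end{equation}
\item[ii)] Given $d^*>0$, $w^*\in\R^m$, $0<p\le1/2$ and a small $\eps$, let $p_y=p\,(1+w^*\cdot y/(2d^*))$ for $|y|\le\eps$ and $p_y=0$ otherwise. Choose $d$ so that $D_N=d^*I$. Then $w_N=w^*$, and the network is admissible with a constant independent of $N$, $Q$ and $p$.
\end{itemize}
\end{remark}

Our estimates are expressed through
\begin{equation}\label{eq:par}
\kappa=K\min\{1,N\eps^2\},\qquad \delta=\sqrt{\frac{\log N}\kappa},\qquad
\rho=\eps+\kappa^{-1/2}+\min\{1,(N\eps^2)^{-1/2}\}.
\end{equation}
Note that $K\lesssim Q^m$ and $K\le N$. If $m\ge2$, then $N\eps^2\ge Q^m$, so that $\kappa=K$ and $\rho\simeq\eps+K^{-1/2}$. In every dimension
\begin{equation}\label{eq:rho}
(N\eps^2)^{-1}\le\rho^2K/\kappa .
\end{equation}
Until the end of Section~\ref{sec:rand} the network is admissible and $\kappa\ge C_0\log N$, with $C_0=C_0(m,A)$ large. Thus $\delta$ is small, $\rho\le3$, and $\kappa,K,Q,N$ are large.

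For complex functions on $\T_n$ we write $\av\varphi=N^{-1}\sum_x\varphi(x)$, $\av{\varphi,\psi}=\av{\varphi\bar\psi}$ and $\|\varphi\|^2=\av{\varphi,\varphi}$. The same symbol $\|\cdot\|$ denotes operator norms. The functions $e_\xi(x)=\exp(i\xi\cdot x)$, with $\xi\in2\pi\Z^m\cap(-\pi n,\pi n]^m$, form an orthonormal basis. We normalize the coupling as
\[
L=\frac{\cA_N}{dK},\qquad \bar L=\E L,\qquad W=L-\bar L,\qquad \bar V=\frac1K\sum_yp_y\,y .
\]
Then $|\bar V|\le A\eps^2$, and $\bar Le_\xi=\lambda(\xi)e_\xi$ with $\lambda(\xi)=K^{-1}\sum_yp_y(e_\xi(y)-1)$.

\begin{proposition}\label{pr:symbol}
One has $-\Re\lambda(\xi)\gtrsim\min\{1,\eps^2|\xi|^2\}$ and $|\lambda(\xi)|\lesssim\eps^2|\xi|^2$.
\end{proposition}
\begin{proof}
The upper bound follows from Taylor's formula, since $|\xi|\ge2\pi$ for $\xi\ne0$. For the lower bound, keep only the offsets in the cube $h\{-q,\dots,q\}^m$, where $q=\lfloor Q/\sqrt m\rfloor$. This gives $-\Re\lambda(\xi)\gtrsim1-\prod_{l=1}^m\mathsf D(h\xi_l)$ with
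\[
\mathsf D(s)=\frac1{2q+1}\sum_{|k|\le q}\cos ks=\frac{\sin((2q+1)s/2)}{(2q+1)\sin(s/2)},\qquad |s|\le\pi .
\]
If $(2q+1)|s|\ge2\pi$, then $|\mathsf D(s)|\le1/2$. Otherwise $\mathsf D(s)\ge0$, and $1-\mathsf D(s)\gtrsim q^2s^2$ because all $|ks|\le\pi$.
\end{proof}

\section{Harmonic coordinates}\label{sec:harm}
In this section $\omega$ is an arbitrary fixed configuration of weights in $[0,1]$.

\subsection{The Poisson problem on the network}
We call $\omega$ \emph{non-degenerate} if for every $\varphi$ there are a unique function $G\varphi$ and a unique constant $\pi(\varphi)$ such that
\[
LG\varphi+\pi(\varphi)=\varphi,\qquad\av{G\varphi}=0 .
\]
In this case $\pi(Lu)=0$ and $GLu=u-\av u$. For real $\varphi$, evaluating the equation at the extrema of $G\varphi$ gives $\min\varphi\le\pi(\varphi)\le\max\varphi$. Hence $\pi(\varphi)=\sum_z\pi_z\varphi(z)$ for a probability vector $(\pi_z)$. We put $G_z=G\one_z$, where $\one_z$ is the indicator of the site $z$.

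Let $\beta(x)=K^{-1}\sum_y\omega_{x,y}\,y$ be the local drift, and define
\[
\chi=-G\beta,\qquad V=\pi(\beta),\qquad Y_{x,y}=y+\nabla_y\chi(x),\qquad\vartheta=\eps^{-2}|V-\bar V| .
\]
The pair $(\chi,V)$ is characterized by $\av\chi=0$ and
\begin{equation}\label{eq:harm}
\frac1K\sum_y\omega_{x,y}Y_{x,y}=V\qquad\text{for all }x .
\end{equation}
In other words, in the coordinates $x+\chi(x)$ all neurons feel the same drift.

For a multi-index $j$, including $j=0$, let
\[
S_j(x)=\frac1K\sum_y(\omega_{x,y}-p_y)(y/\eps)^j,\qquad
\Delta_j(x)=\frac1K\sum_y\big[\omega_{x,y}(Y_{x,y}/\eps)^j-p_y(y/\eps)^j\big].
\]
We measure the disorder by
\[
\Theta=\max\Big\{\|W\|,\ \max_{x,j}4^{-|j|}|S_j(x)|\Big\},\qquad
\Lambda=\max\Big\{\Theta,\ \max_{x,y,l}\frac{|\nabla_y\chi_l(x)|}\eps,\ \max_{x,l}\frac{|\chi_l(x)|}\rho\Big\},
\]
where $l$ labels the components, and $\Lambda=\infty$ if $\omega$ is degenerate. If $\Theta\le1$, then $\sum_y\omega_{x,y}\le2K$. If $\Lambda\le1$, then $|(Y_{x,y}/\eps)^j-(y/\eps)^j|\le|j|3^{|j|-1}\Lambda\le4^{|j|}\Lambda$, so that
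\begin{equation}\label{eq:Delta}
|\Delta_j(x)|\le3\cdot4^{|j|}\Lambda .
\end{equation}
Set $\tilde e_\xi(x)=\exp(i\xi\cdot(x+\chi(x)))$ and $\lambda_V(\xi)=\lambda(\xi)+i\xi\cdot(V-\bar V)$. Expanding the exponential and using~\eqref{eq:harm}, we get
\begin{equation}\label{eq:key}
L\tilde e_\xi=\Big[\lambda_V(\xi)+\sum_{|j|\ge2}\frac{(i\eps\xi)^j}{j!}\Delta_j\Big]\tilde e_\xi .
\end{equation}
No variable first-order term is left in this identity. Since $\Re\lambda_V=\Re\lambda$, we can exploit it without knowing anything about $V$.

\begin{proposition}\label{pr:green}
There is $\eta=\eta(m,A)\in(0,1/2]$ with the following property. If $\Lambda\le2\eta$, then for all $\varphi$, all $0<|\xi|\le1/\eps$ and all links $(x,y)$,
\begin{gather}
\|G\varphi\|\lesssim\eps^{-2}\|\varphi\|,\qquad|\pi(\varphi)-\av\varphi|\lesssim\Lambda\|\varphi\|,\label{eq:G1}\\
|\lambda(\xi)\av{G\varphi,e_\xi}-\av{\varphi,e_\xi}|\lesssim(|\xi|^2\Lambda+\vartheta)\|\varphi\|,\label{eq:G2}\\
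\sum_z\Big(|\nabla_yG_z(x)|^2+\frac{\eps^2}{\rho^2}|G_z(x)|^2+\frac{\pi_z^2}{\eps^2\rho^2}\Big)\lesssim\frac K\kappa .\label{eq:G3}
\end{gather}
\end{proposition}
\begin{proof}
\emph{Step 1: the deformed modes are almost orthogonal.} Fix a smooth even $\gamma:\R^m\to[0,1]$, equal to $1$ on the ball of radius $1/2$ and to $0$ outside the unit ball. For $s\in[0,1]$ and $\mathsf a\in\ell^2(\{|\xi|\le1/\eps\})$ put
\[
U_s\mathsf a(x)=\sum_\xi\gamma(\eps\xi)\,\mathsf a_\xi\exp\big(i\xi\cdot(x+s\chi(x))\big),\qquad U=U_1 .
\]
The operator $U_0U_0^*$ is the Fourier multiplier $\gamma(\eps\xi)^2$. The matrix of $U_sU_s^*$ has entries $N^{-1}\Gamma\big(x-x'+s(\chi(x)-\chi(x'))\big)$, where $\Gamma=\sum_\xi\gamma(\eps\xi)^2e_\xi$. By Poisson summation,
\[
|\nabla\Gamma(z)|\lesssim\eps^{-m-1}(1+|z|/\eps)^{-m-2},
\]
with $|z|$ the distance to $0$ on $\T$. Two sites are joined by $O(1+|x-x'|/\eps)$ steps from $\cS$, so $|\chi(x)-\chi(x')|\lesssim\Lambda(\eps+|x-x'|)$. For small $\eta$ this difference is at most $(\eps+|x-x'|)/2$. The mean value theorem then bounds the entries of $U_sU_s^*-U_0U_0^*$ by a constant times $\Lambda N^{-1}\eps^{-m}(1+|x-x'|/\eps)^{-m-1}$. All row and column sums are thus $O(\Lambda)$, and Schur's test yields
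\begin{equation}\label{eq:U}
\|U_sU_s^*-U_0U_0^*\|\lesssim\Lambda,\qquad\|U_s\|\lesssim1 .
\end{equation}

\emph{Step 2: an approximate inverse.} Let $M$ multiply $\mathsf a_\xi$ by $M_\xi=1/\lambda_V(\xi)$, with $M_0=0$. Let $H$ be the Fourier multiplier $(1-\gamma(\eps\xi)^2)/\lambda(\xi)$, with value $0$ at $\xi=0$. By Proposition~\ref{pr:symbol}, $|M_\xi|\lesssim(\eps|\xi|)^{-2}$ and $\|H\|\lesssim1$. Set $P=UMU^*+H$. Since $(U^*\psi)_0=\av\psi$ and $\bar LH=I-U_0U_0^*$, identity~\eqref{eq:key} gives $LP\psi+\av\psi=\psi+\mathcal R\psi$, where
\[
\mathcal R=UU^*-U_0U_0^*+WH+\sum_{|j|\ge2}\frac{\Delta_j}{j!}\,U\,(i\eps\xi)^jM\,U^* .
\]
For $|j|\ge2$ and $|\xi|\le1/\eps$ we have $|(\eps\xi)^jM_\xi|\lesssim1$. Hence $\|\mathcal R\|\lesssim\Lambda$ by~\eqref{eq:Delta} and~\eqref{eq:U}. We fix $\eta$ so that $\|\mathcal R\|\le1/2$. With $\psi=(I+\mathcal R)^{-1}\varphi$ we obtain
\[
G\varphi=P\psi-\av{P\psi},\qquad\pi(\varphi)=\av\psi,\qquad\|\psi-\varphi\|\lesssim\Lambda\|\varphi\|,
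\]
and~\eqref{eq:G1} follows.

\emph{Step 3: proof of~\eqref{eq:G2}.} We have $(U-U_0)M=\sum_l\int_0^1i\chi_l\,U_s\,\xi_lM\,ds$, an operator of norm $O(\Lambda\eps^{-2})$. Therefore
\[
\lambda(\xi)\av{P\psi,e_\xi}=\gamma(\eps\xi)^2\frac{\lambda(\xi)}{\lambda_V(\xi)}\av{\psi,\tilde e_\xi}+(1-\gamma(\eps\xi)^2)\av{\psi,e_\xi}+O(|\xi|^2\Lambda\|\psi\|).
\]
It remains to use $|\lambda/\lambda_V-1|\lesssim\vartheta$ and $|\tilde e_\xi-e_\xi|\lesssim|\xi|\Lambda$.

\emph{Step 4: proof of~\eqref{eq:G3}.} Let $\Sigma_k=\sum_{0<|\xi|\le1/\eps}(\eps|\xi|)^{-k}$. Since $|\nabla_y\tilde e_\xi|\lesssim\eps|\xi|$ and $\|H\psi\|_\infty^2\le N\|H\psi\|^2$, the Cauchy--Schwarz inequality gives
\[
|\nabla_yG\varphi(x)|^2\lesssim(\Sigma_2+N)\|\varphi\|^2,\qquad|G\varphi(x)|^2\lesssim(\Sigma_4+N)\|\varphi\|^2,\qquad|\pi(\varphi)|^2\lesssim\|\varphi\|^2 .
\]
By duality, the sums over $z$ of $|\nabla_yG_z(x)|^2$, $|G_z(x)|^2$ and $\pi_z^2$ are respectively $O(1+\Sigma_2/N)$, $O(1+\Sigma_4/N)$ and $O(1/N)$. Now
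\[
\frac{\Sigma_2}N\lesssim
\begin{cases}
(N\eps^2)^{-1}\le K/\kappa,&m=1,\\
Q^{-2}\log(1/\eps)\lesssim K^{-1}\log N\le1,&m=2,\\
Q^{-m}\lesssim K^{-1},&m\ge3 .
\end{cases}
\]
For $m\le3$ we have $\eps^2\Sigma_4/N\lesssim(N\eps^2)^{-1}$, while for $m\ge4$ we have $\eps^2\Sigma_4/N\le\Sigma_2/N\lesssim\rho^2$. Together with~\eqref{eq:rho} and $\eps\le\rho$, this proves~\eqref{eq:G3}.
\end{proof}

\subsection{The effect of a single connection}
\begin{proposition}\label{pr:link}
Let $\Lambda(\omega)\le2\eta$, and let the configuration $\omega'$ be obtained by adding $s$ to the weight of one link $(z,y)$. Then $\omega'$ is non-degenerate. Marking its quantities with a prime, there is a number $\sigma$ with $|\sigma|\le2|s|/K$ such that
\begin{equation}\label{eq:link}
\begin{aligned}
G'\varphi&=G\varphi-\sigma\nabla_y(G\varphi)(z)\,G_z,&\quad\pi'(\varphi)&=\pi(\varphi)-\sigma\nabla_y(G\varphi)(z)\,\pi_z,\\
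\chi'&=\chi-\sigma Y_{z,y}\,G_z,&V'&=V+\sigma Y_{z,y}\,\pi_z .
\end{aligned}
\end{equation}
In particular, $\pi'_z=(1+O(1/\kappa))\pi_z$.
\end{proposition}
\begin{proof}
We have $L'u=Lu+(s/K)\nabla_yu(z)\one_z$. By~\eqref{eq:G3}, $|\nabla_yG_z(z)|/K\lesssim1/\kappa$, so that $\sigma=s/(K+s\nabla_yG_z(z))$ satisfies the stated bound. Using $LG_z=\one_z-\pi_z$, one checks by substitution that the first line of~\eqref{eq:link} solves the Poisson problem for $L'$. This square linear system is thus solvable for every $\varphi$, hence uniquely solvable. In the same way, the second line solves~\eqref{eq:harm} for $\omega'$. The last claim is the case $\varphi=\one_z$.
\end{proof}

\begin{definition}
A function $F$ of the configuration is \emph{$B$-regular at $\omega$} if $F(\omega)$ is finite and there are $\alpha_z\ge0$ with $\sum_z\alpha_z^2\le B^2K/\kappa$ such that
\[
-B/\kappa\le F(\omega)-F(\omega')\le\alpha_z|\omega_\ell-\omega'_\ell|/K
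\]
whenever $\omega'$ differs from $\omega$ only at one link $\ell=(z,y)$.
\end{definition}

Since $\alpha_z/K\le B/\kappa$, it is enough that $|F(\omega)-F(\omega')|$ obey the upper bound. By~\eqref{eq:G3} and~\eqref{eq:link}, this is the case for $\pm\nabla_y\chi_l(x)/\eps$ and $\pm\chi_l(x)/\rho$, with $B\lesssim1$, wherever $\Lambda\le2\eta$.

The function $\Theta$ is $2$-regular everywhere. Indeed, it is a maximum of affine functions of $\omega$, namely $\pm4^{-|j|}S_j(x)$ and $\sum_z\psi(z)W\varphi(z)$, where $\varphi,\psi$ are real with $\sum\varphi^2=\sum\psi^2=1$. The coefficient of $\omega_{z,y}$ in these functions is bounded by $\alpha_z/K$, with $\alpha_z=\one_x(z)$ and $\alpha_z=2|\psi(z)|$ respectively. It suffices to take the $\alpha_z$ of a function which attains the maximum at $\omega$.

\section{Random connections}\label{sec:rand}
Let $\omega^\ell$ be obtained from $\omega$ by resampling the weight of the link $\ell$, and let $\E'$ denote expectation over the new weight. We use three known inequalities. For bounded $F$, the Efron--Stein inequality states that $\operatorname{Var}F\le\frac12\sum_\ell\E|F(\omega)-F(\omega^\ell)|^2$. Its exponential version~\cite[Corollary 3]{BLM} states that, for $t>0$,
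\begin{equation}\label{eq:BLM}
\mathcal V^+(F):=\sum_\ell\E'\big(F(\omega)-F(\omega^\ell)\big)_+^2\le\sigma^2\ \text{ a.s.}\quad\Longrightarrow\quad\PP(F>\E F+t)\le\exp\Big(-\frac{t^2}{4\sigma^2}\Big).
\end{equation}
Since the weights lie in $[0,1]$, we have $\E'|\omega_\ell-\omega^\ell_\ell|^2\le\omega_\ell+p_y$. Hence, wherever $\Theta\le1$,
\begin{equation}\label{eq:sum}
\sum_{\ell=(z,y)}\frac{\alpha_z^2}{K^2}\,\E'|\omega_\ell-\omega_\ell^\ell|^2\le\frac3K\sum_z\alpha_z^2 .
\end{equation}

The third tool is the matrix Bernstein inequality~\cite[Theorem 6.1.1]{Tr}. If $Z_\ell$ are independent centred $N\times N$ matrices with $\|Z_\ell\|\le R$, and both $\|\sum\E Z_\ell Z_\ell^*\|$ and $\|\sum\E Z_\ell^*Z_\ell\|$ are at most $\sigma^2$, then $\E\|\sum Z_\ell\|\le\sigma\sqrt{2\log2N}+\frac13R\log2N$. We apply it to
\[
W=\sum_{z,y}K^{-1}(\omega_{z,y}-p_y)\,\one_z(\one_{z+y}-\one_z)^T
\]
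and to the diagonal matrices with entries $2^{-|j|}S_j(x)$. In all cases we may take $R=2/K$ and $\sigma^2=4/K$. Summing over $j$ with the weights $2^{-|j|}$, we find
\begin{equation}\label{eq:Theta}
\E\Theta\lesssim\delta .
\end{equation}

\subsection{A continuity argument}
The bounds of Section~\ref{sec:harm} hold only where $\Lambda$ is already small, so we turn the disorder on gradually. For $\tau\in[0,1]$, let $\PP_\tau$ be the law under which each weight, independently, is drawn from $\mu_y$ with probability $\tau$ and equals $p_y$ otherwise. This law is admissible with the same $A$ and the same means $p_y$, because $\operatorname{dist}$ is jointly convex and dominates the distance between the means.

\begin{proposition}\label{pr:boot}
Let $\cF$ be a family of at most $N^5$ measurable functions of the configuration. Assume that it consists of $\Theta$ and of pairs $\pm F$ defined on non-degenerate configurations, both members of a pair being set equal to $+\infty$ on degenerate ones. Put $\Lambda_\cF=\max_{F\in\cF}F$ and $\cG=\{\Lambda_\cF\le3\eta/4\}$. Suppose that, for some $B\ge1$,
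\begin{itemize}
\item[(a)] every $F\in\cF$ is $B$-regular wherever $\Lambda_\cF\le2\eta$;
\item[(b)] $\Lambda_\cF=0$ at the configuration $\omega_{x,y}=p_y$;
\item[(c)] $\E_\tau[F\one_\cG]\le B\delta$ for all $F\in\cF$ and $\tau\in[0,1]$.
\end{itemize}
If $\delta$ is small enough in terms of $B$ and $\eta$, then $\PP(\Lambda_\cF>CB\delta)\le N^{-10}$ with an absolute constant $C$.
\end{proposition}
\begin{proof}
Introduce the bounded functions
\[
Z=\min\{\eta,\Lambda_\cF\},\qquad F^\flat=\min\big\{\eta,\max\{F,\,8\Lambda_\cF-7\eta\}\big\}.
\]
On $\cG$ we have $8\Lambda_\cF-7\eta\le-\eta\le F\le\eta$, so $F^\flat=F$ there.

We claim that $\mathcal V^+(Z)$ and $\mathcal V^+(F^\flat)$ are at most $192B^2/\kappa$ at every configuration, for every $\PP_\tau$. Suppose first that $\Lambda_\cF(\omega)\le2\eta$. A maximum decreases by no more than the function attaining it, and truncation does not enlarge a decrease. The claim then follows from (a) and~\eqref{eq:sum}. Suppose next that $\Lambda_\cF(\omega)>2\eta$. Then $\Lambda_\cF(\omega^\ell)\ge\eta$, since otherwise (a), applied at $\omega^\ell$, would give $\Lambda_\cF(\omega)\le\eta+B/\kappa\le2\eta$. Hence $Z$ and $F^\flat$ equal $\eta$ at both configurations, and $\mathcal V^+$ vanishes.

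Assume now that $\E_\tau Z\le\eta/2$ for some $\tau$. By~\eqref{eq:BLM},
\[
\PP_\tau(\cG^c)=\PP_\tau(Z>3\eta/4)\le N^{-11}
\]
for small $\delta$. By (c), it follows that $\E_\tau F^\flat\le B\delta+N^{-11}\le2B\delta$. A second application of~\eqref{eq:BLM} gives $\PP_\tau(F^\flat>CB\delta)\le N^{-16}$. Summing over $\cF$ and using $F^\flat=F$ on $\cG$, we obtain
\begin{equation}\label{eq:boot}
\PP_\tau(\Lambda_\cF>CB\delta)\le2N^{-11}\le N^{-10}.
\end{equation}
In particular, $\E_\tau Z\le CB\delta+\eta N^{-10}\le\eta/4$.

Thus $\tau\mapsto\E_\tau Z$ takes no value in $(\eta/4,\eta/2]$. It is a polynomial, and it vanishes at $\tau=0$ by (b). Hence $\E_1Z\le\eta/4$, and~\eqref{eq:boot} holds for $\tau=1$.
\end{proof}

To verify (c) we use translation invariance. Call a field $F(x;\omega)$ \emph{stationary} if translating the configuration translates the field. If $\cG$ is a translation invariant event on which such a field is bounded, then
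\begin{equation}\label{eq:stat}
\E_\tau[F(x)\one_\cG]=\E_\tau[\av F\one_\cG].
\end{equation}

\begin{proposition}\label{pr:Lambda}
There is $C_1=C_1(m,A)$ such that $\cG_0=\{\Lambda\le C_1\delta\}$ has probability at least $1-N^{-10}$.
\end{proposition}
\begin{proof}
Let $\cF_0$ consist of $\Theta$, $\pm\nabla_y\chi_l(x)/\eps$ and $\pm\chi_l(x)/\rho$, so that $\Lambda_{\cF_0}=\Lambda$. Condition (a) was checked at the end of Section~\ref{sec:harm}. The mean configuration is non-degenerate by Proposition~\ref{pr:symbol}, and its drift is constant, so $\chi=0$ and (b) holds. The fields $\chi$ and $\nabla_y\chi$ are stationary and have zero average. Hence (c) follows from~\eqref{eq:stat} and~\eqref{eq:Theta}.
\end{proof}

We take $C_0$ so large that $\Lambda\le\eta$ on $\cG_0$, and also after changing one weight of a configuration in $\cG_0$.

\subsection{The effective velocity}
From now on we set $V=0$ and $\pi_z=0$ on degenerate configurations. Since $\pi$ is an average, $|V|\le N$ everywhere. Let
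\[
J=\Big\langle\frac1K\sum_y\omega_{\cdot,y}\,|\nabla_y\chi/\eps|^2\Big\rangle .
\]

\begin{proposition}\label{pr:vel}
One has
\[
\E\big[\one_{\{\Lambda\le\eta\}}|\nabla_y\chi(x)|^2\big]\lesssim\eps^2/\kappa,\qquad\E[\one_{\cG_0}J]\lesssim1/\kappa,\qquad\E\vartheta\lesssim\delta\rho .
\]
\end{proposition}
\begin{proof}
The vector $F=\one_{\{\Lambda\le\eta\}}\nabla_y\chi(x)/\eps$ is bounded, and it has mean zero by~\eqref{eq:stat}. In the Efron--Stein sum, the event $\cG_0$ contributes $O(1/\kappa)$ by~\eqref{eq:G3}, \eqref{eq:link} and~\eqref{eq:sum}, while its complement contributes $O(N^{-8})$. This proves the first bound.

On $\cG_0$ we have $|F(\omega)|\le|F(\omega^\ell)|+O(1/\kappa)$ for $\ell=(x,y)$. Since $\omega^\ell$ is independent of $\omega_\ell$, we get $\E[\one_{\cG_0}\omega_\ell|F|^2]\lesssim p_y/\kappa$. The second bound follows by summation.

The Efron--Stein inequality applied to $V$ gives, in the same way,
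\[
\E|V-\E V|^2\lesssim\eps^4\rho^2/\kappa+N^{-6}\lesssim(\eps^2\delta\rho)^2,
\]
where we used $\eps\ge1/N$ and $\rho^2\ge1/\kappa\ge1/N$. It remains to prove that $|\E V-\bar V|\lesssim\eps^2\delta\rho$.

Consider a second network $\omega^\circ$ with the laws $\frac12(\mu_y+\mu_{-y})$, and mark its quantities with a circle. It is admissible with the same $A$ and $K$. Its law is invariant under the reflection $(x,y)\mapsto(-x,-y)$, which changes the sign of $V^\circ$. Therefore $\E V^\circ=0$. Couple the two networks so that the pairs $(\omega_\ell,\omega^\circ_\ell)$ are independent and the numbers $t_y=\E|\omega_{z,y}-\omega^\circ_{z,y}|$ satisfy $\sum_yt_y\le A\eps K$. Let $X_\ell=\one_{\{\Lambda^\circ\le\eta\}}Y^\circ_\ell$ and $\cG_1=\cG_0\cap\cG_0^\circ$. On $\cG_1$, equation~\eqref{eq:harm} for $\omega^\circ$ gives
\begin{equation}\label{eq:V}
V=\pi(\beta+L\chi^\circ)=V^\circ+\frac1K\sum_{\ell=(z,y)}(\omega_\ell-\omega_\ell^\circ)\,\pi_zX_\ell .
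\end{equation}
The first and last members are $O(N)$ everywhere, so their expectations agree up to $O(N^{-9})$.

Let $\hat\pi_z$ and $\hat X_\ell$ be the values obtained after resampling the pair $(\omega_\ell,\omega_\ell^\circ)$. They are independent of the original pair. On $\cG_1$, Proposition~\ref{pr:link} gives $|\pi_zX_\ell-\hat\pi_z\hat X_\ell|\lesssim\eps\hat\pi_z/\kappa$. Consequently
\[
\E[(\omega_\ell-\omega^\circ_\ell)\pi_zX_\ell]=(p_y-p_y^\circ)\,\E[\pi_zX_\ell]+O\big(t_y\,\eps\kappa^{-1}\E\pi_z+N^{-10}\big).
\]
Moreover, on $\cG_1$ we have $\sum_z\pi_zX_{z,y}=y+\pi(\nabla_y\chi^\circ)$, and $|\pi(\nabla_y\chi^\circ)|\lesssim\delta\|\nabla_y\chi^\circ\|$ by~\eqref{eq:G1}. The first bound of the proposition, applied to $\omega^\circ$, then yields
\[
\sum_z\E[\pi_zX_{z,y}]=y+O(\eps\delta\kappa^{-1/2}).
\]
We insert these estimates into~\eqref{eq:V}. Since $|p_y-p^\circ_y|\le t_y$ and $\sum_yp_y^\circ\,y=0$, we conclude that
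\[
|\E V-\bar V|\lesssim\eps^2\delta\kappa^{-1/2}+\eps^2\kappa^{-1}+N^{-8}\lesssim\eps^2\delta\rho .\qedhere
\]
\end{proof}

\subsection{Corrected Fourier modes}
For $0<|\xi|\le1/\eps$ define $u_\xi=\lambda(\xi)Ge_\xi$ and $s_\xi=\lambda(\xi)\pi(e_\xi)$, so that
\begin{equation}\label{eq:mode}
Lu_\xi=\lambda(\xi)e_\xi-s_\xi .
\end{equation}
These functions will replace the modes $e_\xi$ in the consistency argument. We first estimate one Fourier coefficient of $u_\xi-e_\xi$, and then its maximum.

\begin{proposition}\label{pr:coef}
One has $\E\big[\one_{\{\Lambda\le\eta\}}|\av{u_\xi-e_\xi,e_\xi}|\big]\lesssim|\xi|^3\delta\rho$.
\end{proposition}
\begin{proof}
On $\{\Lambda\le\eta\}$ we have $\|u_\xi\|\lesssim|\xi|^2$ by~\eqref{eq:G1}, so the complement of $\cG_0$ is negligible. On $\cG_0$ we have $|\tilde e_\xi-e_\xi|\lesssim|\xi|\delta\rho$. By~\eqref{eq:key} and~\eqref{eq:Delta},
\[
L\tilde e_\xi=\lambda(\xi)e_\xi+\sum_{|j|=2}\frac{(i\eps\xi)^j}{j!}\Delta_je_\xi+R,\qquad\|R\|\lesssim\eps^2|\xi|^3(\delta\rho+\vartheta).
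\]
Here the terms with $|j|\ge3$ contribute $O(\eps^3|\xi|^3\delta)$, and $\eps\le\rho$. Apply $G$ and take the inner product with $e_\xi$. Using~\eqref{eq:G1} for $R$, and~\eqref{eq:G2} with $|\lambda(\xi)|\gtrsim\eps^2|\xi|^2$ for the sum, we obtain
\[
|\av{u_\xi-e_\xi,e_\xi}|\lesssim|\xi|^3\Big(\delta\rho+\vartheta+\sum_{|j|=2}\big(|\av{\Delta_j}|+\delta\|\Delta_j\|\big)\Big).
\]
By Proposition~\ref{pr:vel}, it suffices to show that for $|j|=2$
\begin{equation}\label{eq:two}
\E[\one_{\cG_0}\|\Delta_j\|^2]\lesssim\kappa^{-1},\qquad\E[\one_{\cG_0}|\av{\Delta_j}|]\lesssim\delta\kappa^{-1/2}.
\end{equation}

Let $\mathbf g_y$ be the gradient of the monomial $z\mapsto z^j$ at $y/\eps$; it is deterministic and bounded. Then
\[
\Delta_j=S_j+\frac1K\sum_y\omega_{\cdot,y}\Big(\mathbf g_y\cdot\nabla_y\chi/\eps+O(|\nabla_y\chi/\eps|^2)\Big).
\]
On $\cG_0$ the Cauchy--Schwarz inequality gives $\|\Delta_j\|^2\lesssim\|S_j\|^2+J$. Since $\E\|S_j\|^2\lesssim1/K$, the first part of~\eqref{eq:two} follows.

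Next, write $\chi=\sum_{\zeta\ne0}\hat\chi_\zeta e_\zeta$. Since $\av{\nabla_y\chi}=0$, we may centre the weights in the linear term, and we get
\[
\av{\Delta_j}=\av{S_j}+\frac1\eps\sum_{\zeta\ne0}\hat\chi_\zeta\cdot I_\zeta+O(J),\qquad
I_\zeta=\frac1{NK}\sum_{x,y}(\omega_{x,y}-p_y)\,\mathbf g_y\nabla_ye_\zeta(x).
\]
We have $K^{-1}\sum_yp_y|e_\zeta(y)-1|^2=2|\Re\lambda(\zeta)|$. Hence independence gives $\E|I_\zeta|^2\lesssim|\Re\lambda(\zeta)|/(NK)$, and on $\cG_0$ Parseval's identity gives
\[
\sum_\zeta|\Re\lambda(\zeta)|\,|\hat\chi_\zeta|^2=\frac1{2K}\sum_yp_y\|\nabla_y\chi\|^2\lesssim\eps^2\delta^2 .
\]
The middle term in $\av{\Delta_j}$ is therefore at most a constant times $\delta\big(\sum_{\zeta\ne0}|I_\zeta|^2/|\Re\lambda(\zeta)|\big)^{1/2}$, whose expectation is $O(\delta K^{-1/2})$. Finally, $\E|\av{S_j}|\lesssim(NK)^{-1/2}\le1/\kappa$ and $\E[\one_{\cG_0}J]\lesssim1/\kappa$. This completes the proof of~\eqref{eq:two}.
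\end{proof}

\begin{proposition}\label{pr:modes}
With probability at least $1-N^{-10}$, for all $0<|\xi|\le1/\eps$,
\begin{equation}\label{eq:modes}
\|u_\xi-e_\xi\|_\infty+\eps^{-2}|s_\xi|\lesssim|\xi|^4\delta\rho .
\end{equation}
\end{proposition}
\begin{proof}
Enlarge $\cF_0$ to a family $\cF$ by adding the real and imaginary parts, with both signs, of
\[
\frac{\bar e_\xi(x)\,(u_\xi-e_\xi)(x)}{\rho|\xi|^4},\qquad
\frac{\bar e_\xi(x)\,\nabla_y(u_\xi-e_\xi)(x)}{\eps|\xi|^4},\qquad
\frac{\bar e_\xi(x)\,s_\xi}{\eps^2\rho|\xi|^4},
\]
for all $x$, $y$ and $\xi$. This family has $O(N^3)$ members. Where $\Lambda_\cF\le2\eta$, we have $|\nabla_yu_\xi(z)|\lesssim\eps|\xi|^4$ on all links. Thus (a) follows from the first line of~\eqref{eq:link} and from~\eqref{eq:G3}. At the mean configuration $u_\xi=e_\xi$ and $s_\xi=0$, which gives (b).

Thanks to the factor $\bar e_\xi(x)$, the three fields are stationary, so $\cG$ is translation invariant. Their numerators have the spatial averages
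\[
\av{u_\xi-e_\xi,e_\xi},\qquad(e_\xi(y)-1)\av{u_\xi-e_\xi,e_\xi},\qquad0 .
\]
Since $\cG\subset\{\Lambda\le\eta\}$, condition (c) for the new members follows from~\eqref{eq:stat} and from Proposition~\ref{pr:coef}, applied to the admissible law $\PP_\tau$. For the members of $\cF_0$ it holds as before. Proposition~\ref{pr:boot} now gives the result.
\end{proof}

\section{The limit dynamics}\label{sec:limit}
Given data $(v_0,r_0)$ on $\T$, let $(v,r)$ solve the continuous model~\eqref{eq:FHN}--\eqref{eq:PDE}. Let $(v^N,r^N)$ solve the network equations with the coupling~\eqref{eq:net} and the same data restricted to $\T_n$. For $T>0$ we set
\[
\Err_N(D,w)=\max_{0\le t\le T}\ \max_{x\in\T_n}\big(|v^N-v|+|r^N-r|\big)(t,x).
\]

\subsection{Convergence and error estimate}
\begin{theorem}\label{th:rate}
For every $m\ge1$ and $A\ge1$ there is $C_0$ with the following property. For an admissible network with $\kappa=K\min\{1,N\eps^2\}\ge C_0\log N$, there is an event of probability at least $1-N^{-10}$ on which
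\begin{equation}\label{eq:main}
\Err_N(D,w)\le C\bigg(\eps^2+\eps\sqrt{\frac{\log N}\kappa}+\frac{\sqrt{\log N}}\kappa+\sqrt{\frac{\log N}{KN\eps^2}}+|D_N-D|+|w_N-w|\bigg)
\end{equation}
for all smooth data, all $T>0$ and all $D\ge0$, $w\in\R^m$. The constant $C$ depends only on $m,A,a,b,c,T$, the data and a bound for $|D|+|w|$. If $m\ge2$, then $\kappa=K$ and the fourth term may be omitted.
\end{theorem}
\begin{proof}
We work on the event of Proposition~\ref{pr:modes}. By~\eqref{eq:par}, the bracket in~\eqref{eq:main} equals
\[
\sigma:=\eps^2+\delta\rho+|D_N-D|+|w_N-w| .
\]
Write $v=\sum_{\xi\in2\pi\Z^m}\hat v_\xi(t)e_\xi$. By Section~\ref{sec:model}, $\sum_\xi|\xi|^4(|\hat v_\xi|+|\partial_t\hat v_\xi|)\le C$ on $[0,T]$. Define the real function
\[
\tilde v=\hat v_0(t)+\sum_{0<|\xi|\le1/\eps}\hat v_\xi(t)\,u_\xi .
\]
The omitted frequencies contribute $O(\eps^2)$ to $v$, $\partial_tv$ and $\cA v$. Hence~\eqref{eq:modes} gives $|\tilde v-v|+|\partial_t\tilde v-\partial_tv|\le C\sigma$ on $\T_n$.

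The cubic term in the Taylor expansion of $dK\lambda(\xi)$ involves only the differences $p_y-p_{-y}$. By admissibility it is $O(d\cdot\eps K\cdot\eps^3|\xi|^3)$, and the remainder is $O(dK\eps^4|\xi|^4)$. Therefore
\[
dK\lambda(\xi)=iw_N\cdot\xi-\xi\cdot D_N\xi+O(\eps^2|\xi|^4).
\]
Together with~\eqref{eq:mode}, \eqref{eq:modes} and $dK\le A\eps^{-2}$, this gives $|\cA_N\tilde v-\cA v|\le C\sigma$ on $\T_n$. Since $\tilde v$ is bounded, the pair $(\tilde v,r)$ satisfies the network equations and the initial conditions up to $C\sigma$. Proposition~\ref{pr:stab} yields~\eqref{eq:main}. For $m\ge2$ we have $N\eps^2\gtrsim K$, so the fourth term is dominated by the third.
\end{proof}

\begin{theorem}\label{th:conv}
Consider a sequence of admissible networks with
\[
\eps\to0,\qquad D_N\to d^*I,\qquad w_N\to w^*,\qquad K\ge C_0\log N .
\]
If $m=1$, assume also that $KN\eps^2/\log N\to\infty$. Then almost surely, for all continuous data and all $T>0$, the network solutions converge, uniformly over all neurons and over $[0,T]$, to the solution of
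\[
\partial_tv=f(v,r)+d^*\Delta v+w^*\cdot\nabla v,\qquad\partial_tr=g(v,r).
\]
\end{theorem}
\begin{proof}
Theorem~\ref{th:rate} applies for large $N$. By the Borel--Cantelli lemma, its event occurs for all large $N$ almost surely, however the networks are realized on a common probability space. The bracket in~\eqref{eq:main} tends to zero, which settles the case of smooth data. Continuous data are reached by approximation, because the constant in Proposition~\ref{pr:stab} does not depend on the network.
\end{proof}

\subsection{Optimality}
\begin{theorem}\label{th:sharp}
Fix $T>0$, $d^*>0$, $w^*\in\R^m$, and smooth data with $v_0$ non-constant. Consider a sequence of admissible Bernoulli networks with $\eps\to0$ and all $p_y\le\bar p$, for a fixed $\bar p<1$.
\begin{itemize}
\item[i)] If $K\le\frac12(1-\bar p)\log N$, there is $c_1>0$ such that $\PP(\Err_N(d^*I,w^*)\ge c_1)\to1$.
\item[ii)] If $m\ge2$ and~\eqref{eq:CC} holds, there are $c_1,c_2>0$ such that, with probability tending to one,
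\[
c_1N^{-\frac2{m+2}}\sqrt{\log N}\le\Err_N(D_N,w_N)\le c_2N^{-\frac2{m+2}}\sqrt{\log N}.
\]
\item[iii)] Let $m=1$, let the data be even, and take the networks of Remark~\ref{rem:ex}~ii) with $w^*\ne0$. If $KN\eps^2$ is bounded, then $\Err_N(d^*I,w^*)$ does not tend to zero in probability.
\end{itemize}
\end{theorem}
\begin{proof}
i) Let $v^{\rm iso}$ be the potential obtained from the same data without coupling. At $t=0$ we have $\partial_t(v-v^{\rm iso})=d^*\Delta v_0+w^*\cdot\nabla v_0$. This function is not identically zero, since its integral against $v_0$ is $-d^*\int|\nabla v_0|^2$. Hence $|v-v^{\rm iso}|\ge c_1$ on an open set $\mathcal O$ at some time $t\le T$. Each neuron, independently of the others, has no input with probability
\[
\prod_y(1-p_y)\ge\exp\big(-K/(1-\bar p)\big)\ge N^{-1/2}.
\]
With probability tending to one, $\mathcal O$ contains such a neuron, and its potential is $v^{\rm iso}$.

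ii) The upper bound is~\eqref{eq:main}. For the lower bound, note that $D_N$ and $w_N$ are bounded, so the derivatives of $v$ are bounded uniformly in $N$. We may therefore choose $T'\le T$ and an open set $\mathcal O$, both independent of $N$, such that the deterministic function $u=\int_0^{T'}v\,dt$ satisfies $|\nabla u|\gtrsim1$ on $\mathcal O$.

Let $u^N=\int_0^{T'}v^Ndt$. Integrating the network equation in time gives $\cA_Nu^N=O(1)$, that is, $Lu^N=O(\eps^2)$. On $\cG_0$ we have $|L(u-u^N)|\lesssim\Err_N$ and $Lu=\beta\cdot\nabla u+O(\eps^2)$. Since $\bar V=O(\eps^2)$, it follows that
\begin{equation}\label{eq:low}
\frac\eps K\max_{x\in\mathcal O\cap\T_n}|Z_x|\lesssim\Err_N+\eps^2,\qquad
Z_x:=\sum_y(\omega_{x,y}-p_y)\frac{y\cdot\nabla u(x)}{\eps|\nabla u(x)|}.
\end{equation}
The variables $Z_x$ are independent. Each is a sum of independent centred terms bounded by $2$, and its variance satisfies $\sigma_x^2\simeq K$, by admissibility and $p_y\le\bar p$. For such sums, Kolmogorov's lower bound~\cite[Lemma 8.1]{LT} provides an absolute constant $C$ such that $\PP(Z_x>t\sigma_x)\ge\exp(-t^2)$ whenever $C\le t\le\sigma_x/C$. Take $t^2=\frac12\log N$. Then $\max_xZ_x\gtrsim\sqrt{K\log N}$ with probability tending to one. Since $K\simeq\eps^{-2}$, \eqref{eq:low} gives $\Err_N\gtrsim\eps^2\sqrt{\log N}$ for large $N$.

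iii) We use Le Cam's two-point argument. Let $\PP_\pm$ be the laws of the networks with velocities $\pm w^*$. They have the same coefficient $d$ and are mirror images of each other. Suppose that $v^N$ converges to $v(t,x)$ in probability under $\PP_+$. As the data are even, it then converges to $v(t,-x)$ under $\PP_-$. These two limits are different, because their time derivatives at $t=0$ differ by $2w^*v_0'$. Hence there are disjoint events whose probabilities, under $\PP_+$ and $\PP_-$ respectively, tend to one. This forces $\sum_\omega\min\{\PP_+(\omega),\PP_-(\omega)\}\to0$.

On the other hand, put $s_y=w^*y/(2d^*)$. The Hellinger affinity of the two laws of a link with $|y|\le\eps$ is
\[
p\sqrt{1-s_y^2}+\sqrt{(1-p)^2-p^2s_y^2}\ge1-2ps_y^2 .
\]
By the Cauchy--Schwarz inequality and independence,
\[
\sum_\omega\min\{\PP_+(\omega),\PP_-(\omega)\}\ge\frac12\Big(\sum_\omega\sqrt{\PP_+(\omega)\PP_-(\omega)}\Big)^2\ge\frac12\exp(-CKN\eps^2),
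\]
which is a contradiction.
\end{proof}

\begin{remark}
Two special cases illustrate the results.
\begin{itemize}
\item[i)] For deterministic weights, as in~\cite[Theorem 5.1]{CC}, one has $u_\xi=e_\xi$ and $s_\xi=0$. The proof of Theorem~\ref{th:rate} then gives $\Err_N\le C(\eps^2+|D_N-D|+|w_N-w|)$.
\item[ii)] On a ring, take the networks of Remark~\ref{rem:ex}~ii) with $p$ fixed, $w^*\neq0$ and $\eps\to0$. Then $KN\eps^2\simeq K^3/N$. The continuum limit holds if $K\gg(N\log N)^{1/3}$, and it fails for suitable data if $K=O(N^{1/3})$. For the same networks in the plane, $C_0\log N$ inputs are enough.
\end{itemize}
\end{remark}

\section{Conclusions}
For admissible networks on a periodic lattice, the reaction-convection-diffusion model of~\cite{CC} describes every single neuron on bounded time intervals, even when the connections are random, one-directional and too sparse for a Taylor expansion to be consistent. In dimension $m\ge2$, and for connection probabilities bounded away from one, the number of inputs required has exactly the order $\log N$.

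We have not determined the best constant in this threshold, and a logarithmic gap remains in the additional condition for $m=1$. The rate~\eqref{eq:main} has been shown to be optimal only in the scaling~\eqref{eq:CC} with $m\ge2$. Translation invariance enters the proof through~\eqref{eq:stat}, so spatially varying connection laws would require a further argument.

\end{document}
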